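# A Tight Worst-Case Lower Bound for All Local Inversion-Free Linkage Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Laber and Batista recently gave inversion-free linkage methods that approximate the maximum diameter and the $k$-center cost within $O(\min\{k,\log n\})$ for every $k$. Hierarchies with a constant approximation factor exist, so one may hope that a better linkage function improves this guarantee.

We show that this is impossible for *local* inversion-free linkage functions, whose value depends only on the two clusters being compared. Under worst-case tie-breaking, each of them has approximation ratio at least $k$ for the maximum diameter in general metrics. For all $n>k\ge2$, the best ratio in the class is $\Theta(\min\{k,1+\log(n-k)\})$, and the method RMM\* of Laber and Batista attains it. If the function is also reducible and satisfies a strict monotonicity condition, the lower bounds hold however ties between pairs of clusters are broken, up to a factor $1+\varepsilon$.

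Under worst-case tie-breaking, we also prove two lower bounds of $\Omega(\sqrt{\log n})$ for inversion-free functions. One is for local functions in high-dimensional Euclidean space. The other is for functions that may inspect the whole input but respect its symmetries.

## 1 Introduction

A linkage method builds a hierarchical clustering of $n$ points by starting from singletons and repeatedly merging the two clusters that are closest according to a linkage function. The merges are drawn as a dendrogram, each at a height equal to its linkage value. An *inversion* occurs when a merge is lower than the preceding one. Inversions make dendrograms hard to read, and most popular methods avoid them.

The compactness of the resulting clusters has so far been studied method by method. Single, complete, average and minimax linkage can each produce a $k$-clustering whose maximum diameter is $\Omega(k)$ times the optimum [4, 10, 14]. Laber and Batista [15] proposed two new methods, CRM\* and RMM\*, in which a merged cluster inherits the representative of one of its parts. Both are inversion-free, run in quadratic time and have ratio $O(\min\{k,\log n\})$.

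These results leave open how much a different linkage function could gain. The requirement that the clusterings be nested is not an obstacle, since some hierarchy is within a constant factor of the optimum at every level [5, 8, 10]. There is also much room for design, since a linkage function can perform any computation on the two clusters and their merge histories.

### 1.1 Contributions

We prove lower bounds that apply to whole classes of linkage functions, with no restriction on running time.

Call a linkage function *local* if its value on $A,B$ depends only on the distance matrix of $A\cup B$, listed in input order, and on the merge trees of $A$ and $B$. All the methods named above are local. An *execution* is a run of the method with some choice among tied pairs of clusters. The *ratio* compares the maximum diameter of the computed $k$-clustering with the optimum.

- **A lower bound for every local method.** Every local inversion-free function has an execution with ratio at least $k$, on a metric with at most $(k+1)2^{k-1}$ points (Theorem 3.2(a)).
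- **Optimality of RMM\*.** For all $n>k\ge 2$, the best worst-case ratio in this class is $\Theta(\min\{k,1+\log(n-k)\})$. Thus RMM\* is optimal up to a constant factor for all $n$ and $k$ simultaneously (Corollary 3.3).
- **Independence from tie-breaking.** Suppose that the function is also *reducible*, as the nearest-neighbor chain algorithm requires, and *strict*, which roughly means that moving two clusters apart increases its value. Then the bounds hold for every execution, up to a factor $1+\varepsilon$ (Theorem 3.2(b)). This covers RMM\*, for which [15] gives no lower bound.
- **Euclidean inputs and global information.** A ratio of $\Omega(\sqrt{\log n})$, in some execution, is unavoidable for local inversion-free functions on high-dimensional Euclidean inputs (Theorem 3.4). In general metrics, the same holds for inversion-free functions that see the entire input and are invariant under its isometries (Theorem 3.5).

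Table 1: Lower bounds on the ratio for the maximum diameter.

| Method or class | Lower bound | Source |
|---|---|---|
| single | $\Omega(k)$ | [10] |
| complete, minimax | $\Omega(k)$ | [4] |
| average | $\Omega(k)$ | [14] |
| CRM\* | $\Omega(k)$; $\Omega(\log n)$ | [15] |
| all local, inversion-free (some execution) | $k$; $(1-o(1))\log n$ | this paper |
| all local, reducible, strict (every execution) | $k/(1+\varepsilon)$; $(1-o(1))\log n$ | this paper |
| all local, inversion-free, Euclidean inputs (some execution) | $\sqrt{\lfloor\log k\rfloor}$; $\Omega(\sqrt{\log n})$ | this paper |
| all invariant, inversion-free (some execution) | $\Omega(\sqrt{\log n})$ | this paper |

Logarithms are to base 2. The radius of a cluster about any of its points lies between half its diameter and its diameter. Hence all our lower bounds transfer to the $k$-center cost with the loss of a factor 2.

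**Limitations.** Our linkage functions are deterministic, and their value on two clusters does not depend on how the other points are currently clustered. The reference to worst-case ties cannot be dropped without a further assumption such as strictness (Proposition 3.6). We do not know whether the two $\sqrt{\log n}$ bounds are tight. All results concern worst-case inputs.

### 1.2 Related Work

**Bounds for individual methods.** The closest works are those of Arutyunova et al. [4] and Laber and Batista [15, Appendix D]. Their lower-bound instances repeatedly double a cluster while shifting one copy along a row of optimal clusters. We borrow this outline. They tailor the distances to a known merge rule, whereas we must handle an arbitrary one. Our new ingredients are a metric in which a shifted copy is indistinguishable from an unshifted one, and a construction in which the linkage function selects the shifts itself. Upper bounds for the classical methods appear in [4, 9, 14], and new linkage functions continue to be proposed [11].

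**Euclidean inputs.** Complete linkage has a constant ratio in fixed dimension [12]. Ackermann et al. [2] showed that its ratio is unbounded when the dimension grows with $k$, using the product of a cube and a simplex. Theorem 3.4 extends their example to all local inversion-free functions by choosing the side lengths adaptively.

**Axiomatic approaches.** Locality is a relaxed form of the representation independence used by Ackerman and Ben-David [1]. That work and recent ones such as [13] study structural properties of hierarchical methods rather than approximation ratios. The use of symmetry to prove impossibility is familiar from anonymous distributed networks [3].

## 2 Preliminaries

An *instance* is a finite metric space $(\mathcal X,\mathrm{dist})$ whose $n$ points are listed in some *input order*. We write $\text{max-diam}(\mathcal C)$ for the largest diameter of a cluster of $\mathcal C$, and $\mathrm{OPT}_{DM}(k)$ for its minimum over all $k$-clusterings.

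A *cluster* is a set of points together with a binary merge tree on them. The tree of $A\cup B$ has the trees of $A$ and $B$ as its two subtrees. A *linkage function* assigns a real number $\mathrm{link}(A,B)=\mathrm{link}(B,A)$ to every two disjoint clusters of every instance. The *height* of $A\cup B$ is $\mathrm{link}(A,B)$, and singletons have height $-\infty$.

**Algorithm 1** The linkage method of a function $\mathrm{link}$.

1. Make every singleton an active cluster.
2. **While** at least two clusters are active:
3. &emsp;Choose active clusters $A\ne B$ that minimize $\mathrm{link}(A,B)$.
4. &emsp;Replace them by $A\cup B$.

An *execution* may make any valid choice in line 3. Its $k$-clustering is the set of active clusters after $n-k$ merges.

**Classes of linkage functions.** Two pairs $(A,B)$ and $(A',B')$, possibly from different instances, are *congruent* if some bijection $A\cup B\to A'\cup B'$ preserves the distances and the input order, and carries the trees of $A,B$ to those of $A',B'$.

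**Definition 2.1.** A linkage function is

- *local* if it takes equal values on congruent pairs;
- *inversion-free* if the merge heights are nondecreasing in every execution;
- *reducible* if, for disjoint $A,B,C$, the inequality $\mathrm{link}(A,B)\le\min\{\mathrm{link}(A,C),\mathrm{link}(B,C)\}$ implies $\mathrm{link}(A\cup B,C)\ge\min\{\mathrm{link}(A,C),\mathrm{link}(B,C)\}$.

A local function is *strict* if the following holds whenever $\mathrm{link}(A,B)$ exceeds the heights of both $A$ and $B$: in the instance $A\cup B$, adding the same $\delta>0$ to all distances between $A$ and $B$ strictly increases $\mathrm{link}(A,B)$.

Reducibility is the standard condition behind the nearest-neighbor chain algorithm [17]. It implies that there are no inversions, since a merge cannot create a value below its own height.

**Relaxed representatives.** In the methods of [15], each cluster $A$ has a representative $c_A\in A$, and $c_{A\cup B}\in\{c_A,c_B\}$. CRM\* uses $\mathrm{link}(A,B)=\mathrm{dist}(c_A,c_B)$ and selects the surviving representative using a radius estimate computed along the merge trees. With $\mathrm{dmax}(c,S)=\max_{x\in S}\mathrm{dist}(c,x)$, RMM\* uses
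$$\mathrm{link}(A,B)=\min\{\mathrm{dmax}(c_A,A\cup B),\ \mathrm{dmax}(c_B,A\cup B)\}$$
and keeps a representative that attains the minimum. For both methods, we resolve a tie between $c_A$ and $c_B$ by the input order.

**Proposition 2.2.** *Single, complete and average linkage, CRM\* and RMM\* are local, reducible and strict.*

The proof is in Appendix A. Minimax linkage is local and reducible as well [6]. We use the following upper bound.

**Theorem 2.3** ([15, Theorem 3.6]). *For $k<n$, the $k$-clustering $\mathcal C$ of RMM\* satisfies*
$$\text{max-diam}(\mathcal C)\le\min\{8k+2,\ 4\lceil\log(n-k)\rceil+2\}\cdot\mathrm{OPT}_{DM}(k).$$

**Merging in rounds.** All our constructions make the method pair up its active clusters repeatedly. The next lemma, also proved in Appendix A, says when this happens.

**Lemma 2.4.** *Suppose that, at some point of an execution, there are a perfect matching $M$ of the active clusters and a number $h$ such that the pairs in $M$ have value $h$ and all other active pairs have value at least $h$.*

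*(a) If $\mathrm{link}$ is inversion-free, the execution can continue by merging exactly the pairs in $M$.*

*(b) If $\mathrm{link}$ is reducible and all other active pairs have value greater than $h$, every continuation begins by merging exactly the pairs in $M$. Afterwards, all active pairs have value greater than $h$.*

## 3 Lower Bounds

### 3.1 Local linkage functions

**Staircase instances.** Fix $\varepsilon\ge0$ and let $\varepsilon_\ell=\varepsilon(1-2^{-\ell})$. A *staircase instance* has the points $0,1,\dots,n-1$, in this order. It is specified by a finite sequence of pairs $(a_i,\sigma_i)\in\mathbb Z\times\{-1,+1\}$, $i=0,1,\dots$, which we extend by $(0,+1)$ for all later indices.

Let $p_i$ be the coefficient of $2^i$ in the binary expansion of $p$. The *color* of $p$ is
$$\mathrm{col}(p)=\sum_i p_ia_i .$$
For $p<q$, let $\ell=\ell(p,q)$ be the highest bit in which they differ, and define
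$$\mathrm{dist}(p,q)=\Big|\mathrm{col}(q)-\mathrm{col}(p)+\frac{\sigma_\ell}{2}\Big|+\frac12+\varepsilon_\ell. \tag{1}$$
Points of the same color are at distance at most $1+\varepsilon$, so the color classes form a compact clustering.

A *$j$-block* is a set of points $\{b,b+1,\dots,b+2^j-1\}$ with $b$ divisible by $2^j$. Its merge tree splits it recursively into halves. Two $j$-blocks are *siblings* if their union is a $(j+1)$-block. For two $j$-blocks with first points $b<b'$, we call $\ell=\ell(b,b')$ their *level* and the half-integer
$$t=\mathrm{col}(b')-\mathrm{col}(b)+\sigma_\ell/2\ \in\ \mathbb Z+\tfrac12$$
their *offset*.

**Lemma 3.1.** *Formula (1) defines a metric. For two $j$-blocks with first points $b<b'$, level $\ell$ and offset $t$, and for all $0\le v,w<2^j$,*
$$\mathrm{dist}(b+v,b+w)=\mathrm{dist}(b'+v,b'+w)=\mathrm{dist}(v,w),$$
$$\mathrm{dist}(b+v,b'+w)=|\mathrm{col}(w)-\mathrm{col}(v)+t|+\tfrac12+\varepsilon_\ell .$$

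A local function therefore sees the offset of two blocks, but not the color shift behind it. The offset $\frac12$ may be $0+\frac12$, in which case the blocks have the same colors. It may also be $1-\frac12$, in which case merging them widens the range of colors.

**Example 1.** Take $n=6$, $\varepsilon=0$ and $(a_0,\sigma_0)=(1,-1)$. The color classes $\{0,2,4\}$ and $\{1,3,5\}$ have diameter 1. The pairs $\{0,1\}$, $\{2,3\}$ and $\{4,5\}$ also have diameter 1, so a local function cannot distinguish them from pairs of one color. Once these three pairs are merged, any further merge creates diameter 2.

**Theorem 3.2.** *Let $m\ge k\ge2$ and let $\mathrm{link}$ be local.*

*(a) If $\mathrm{link}$ is inversion-free, there is an instance with at most $(m+1)2^{k-1}$ points and $\mathrm{OPT}_{DM}(k)=1$ on which the $m$-clustering of some execution has maximum diameter at least $k$.*

*(b) If $\mathrm{link}$ is reducible and strict, then for every $\varepsilon>0$ there is an instance with at most $(m+1)2^{k-1}$ points and $\mathrm{OPT}_{DM}(k)\le1+\varepsilon$ on which the $m$-clustering of every execution has maximum diameter at least $k$.*

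For $m=k$, part (a) gives the ratio $k\ge(1-o(1))\log n$ as $k\to\infty$. Taking $m$ larger shows that allowing the method more clusters than the optimum does not help.

We outline the proof, which is given in Appendix B.2. We start with a budget of $k-1$ for color shifts. In round $j$, we evaluate the function on every offset that the remaining budget permits and take one of least value. We give siblings this offset, realized by a *nonzero* color shift. Whatever is decided in later rounds, no two $j$-blocks can have a smaller value than siblings, so Lemma 2.4 applies. The budget is spent after at most $k-1$ rounds, and then every cluster contains both extreme colors.

Padding the instance gives the optimal order of the ratio for all parameters (Appendix B.3).

**Corollary 3.3.** *Let $n>k\ge2$ and $\kappa=\min\{k-1,\lfloor\frac12\log(n-k)\rfloor\}$. Every local inversion-free function has an execution with ratio at least $\max\{1,\kappa\}$ for $k$ clusters on an instance with exactly $n$ points. Consequently, the best ratio of such a function, in the worst case over $n$-point instances and executions, is*
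$$\Theta\big(\min\{k,\ 1+\log(n-k)\}\big),$$
*and RMM\* attains this order. If the function is reducible and strict, then for each $\varepsilon>0$ there is an $n$-point instance on which every execution has ratio at least $\kappa/(1+\varepsilon)$.*

Since $n$ and $k$ are fixed before the function is chosen, the bound also applies to functions designed for one particular $n$ and $k$.

### 3.2 Euclidean instances

The function can also be made to select its own offsets in Euclidean space. Here each round uses a new coordinate and doubles the number of colors, so the bound is weaker. The proof is in Appendix C.

**Theorem 3.4.** *Let $k\ge2$, and let $\mathrm{link}$ be local and inversion-free on Euclidean instances. There is a set of at most $k(k+1)$ points in Euclidean space of dimension at most $k+1+\log k$, with $\mathrm{OPT}_{DM}(k)=1$, on which the $k$-clustering of some execution has maximum diameter at least $\sqrt{\lfloor\log k\rfloor}$.*

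### 3.3 Linkage functions that see the whole input

Some methods are not local. For example, the hierarchy underlying HDBSCAN [7] uses density estimates computed from the entire dataset.

Call a linkage function *invariant* if $\mathrm{link}(gA,gB)=\mathrm{link}(A,B)$ for every isometry $g$ of the instance onto itself that preserves the input order on $A\cup B$. Here $g$ carries the merge trees along. Every local function is invariant. An invariant function may use much more information, such as the list of all optimal clusterings.

**Theorem 3.5.** *For every integer $s\ge2$ there is an instance with $2^{s+1}\le n\le2^{3s^2}$ points such that $k=n/2^s$ is an integer, $\mathrm{OPT}_{DM}(k)\le2$, and the following holds. Every invariant inversion-free function has an execution in whose $k$-clustering all clusters have diameter at least $s$. The ratio is thus at least $\sqrt{(\log n)/12}$.*

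The instance is a vector space over $\mathbb F_2$ with a translation-invariant metric. By symmetry, some execution keeps the clusters equal to the cosets of a subspace. We choose the metric so that balls of radius 1 tile the space, while every subspace of the same size as a ball has large diameter. The proof is in Appendix D.

### 3.4 The role of the assumptions

Let $c_A$ be the first point of $A$ in the input order, and let $i(A,B)\ge1$ be the position in $\mathcal X$ of the first point of $A\cup B$. Define
$$\mathrm{link}_0(A,B)=\lceil\log\mathrm{dist}(c_A,c_B)\rceil,\qquad \mathrm{link}_1(A,B)=\mathrm{link}_0(A,B)-\frac1{1+i(A,B)}.$$
The next proposition restates the doubling technique of [8, 10] in terms of linkage functions. Appendix E contains the proof.

**Proposition 3.6.** *Both functions are reducible, and $\mathrm{link}_0$ is local. Every execution of $\mathrm{link}_1$ is an execution of $\mathrm{link}_0$ and has ratio at most 8 for all $k<n$.*

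Thus $\mathrm{link}_0$ shows that strictness cannot be removed from Theorem 3.2(b). The function $\mathrm{link}_1$, which reads absolute positions, shows that locality or invariance cannot be removed from Theorems 3.2(a), 3.4 and 3.5.

**Conclusions.** In general metrics, no local inversion-free linkage function improves the worst-case diameter guarantee of RMM\* by more than a constant factor. A deterministic linkage method with a better guarantee must allow inversions, rely on how ties are broken, or use information beyond the two clusters being compared.

## A Proofs of Section 2

### A.1 Proof of Proposition 2.2

Each of the five functions is computed from the distances, order and merge trees within $A\cup B$, and so are the representatives. This gives locality.

For single, complete and average linkage, $\mathrm{link}(A\cup B,C)$ is respectively the minimum, the maximum and a convex combination of $\mathrm{link}(A,C)$ and $\mathrm{link}(B,C)$. For CRM\* and RMM\*, assume without loss of generality that $c_{A\cup B}=c_A$. Then $\mathrm{link}(A\cup B,C)\ge\mathrm{link}(A,C)$. This is an equality for CRM\*, and it holds for RMM\* because enlarging a set cannot decrease $\mathrm{dmax}$. Hence all five are reducible.

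Now add $\delta$ to all distances between $A$ and $B$. This leaves $c_A$ and $c_B$ unchanged and increases the first four functions by $\delta$. For RMM\*, the number $\mathrm{dmax}(c_A,A)$ is the height of $A$, or zero if $A$ is a singleton. If $\mathrm{link}(A,B)$ exceeds both heights, then
$$\mathrm{dmax}(c_A,A\cup B)\ge\mathrm{link}(A,B)>\mathrm{dmax}(c_A,A).$$
So the maximum on the left is attained in $B$ and increases by $\delta$. The same argument applies to $c_B$, and therefore $\mathrm{link}(A,B)$ increases by $\delta$. ∎

### A.2 Proof of Lemma 2.4

(a) Any pair in $M$ is a valid first choice. Suppose that some, but not all, pairs in $M$ have been merged. The last merge had height $h$. If an active pair now had value below $h$, the next merge would be an inversion. Hence any remaining pair in $M$, whose value is still $h$, is a valid choice.

(b) We maintain the invariant that every active pair outside $M$ has value greater than $h$. While an unmerged pair of $M$ remains, the invariant forces the method to choose such a pair, say $(A,B)$. For every other active cluster $C$, both $\mathrm{link}(A,C)$ and $\mathrm{link}(B,C)$ exceed $h=\mathrm{link}(A,B)$. Reducibility gives $\mathrm{link}(A\cup B,C)>h$, so the invariant is preserved. ∎

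## B Proofs of Section 3.1

### B.1 Proof of Lemma 3.1

Choose an integer $R$ with $n\le2^R$ and place each point $p$ on the real line at
$$z(p)=\mathrm{col}(p)+2^{-R}\sum_ip_i\sigma_i2^i .$$
For $p<q$ and $\ell=\ell(p,q)$ we have $z(q)-z(p)=\mathrm{col}(q)-\mathrm{col}(p)+\varphi$, where
$$\varphi=2^{-R}\Big(\sigma_\ell2^\ell+\sum_{i<\ell}(q_i-p_i)\sigma_i2^i\Big).$$
The number $\varphi$ has sign $\sigma_\ell$ and satisfies $0<|\varphi|<1$. Thus $z(q)-z(p)$ lies in the open interval of length 1 centered at the half-integer $\mathrm{col}(q)-\mathrm{col}(p)+\sigma_\ell/2$. It follows that
$$\mathrm{dist}(p,q)=\big\lceil|z(q)-z(p)|\big\rceil+\varepsilon_{\ell(p,q)}.$$

The first term is a metric, because $z$ is injective and the ceiling is monotone and subadditive. The second term satisfies the triangle inequality, because $\varepsilon_\ell$ is nonnegative and nondecreasing in $\ell$, and $\ell(p,q)\le\max\{\ell(p,x),\ell(x,q)\}$ for distinct $p,q,x$. So their sum is a metric.

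For the formulas, note that $b$ and $b'$ have zeros in all bits below $j$. Hence $\mathrm{col}(b+v)=\mathrm{col}(b)+\mathrm{col}(v)$, and likewise for $b'$. Also, $\ell(b+v,b'+w)=\ell(b,b')$, and within either block the highest differing bit of two distinct points is $\ell(v,w)$. Substituting in (1) completes the proof. ∎

### B.2 Proof of Theorem 3.2

We use staircase instances with $\varepsilon=0$ for part (a), and with the given $\varepsilon>0$ for part (b).

**Choosing the parameters.** Set $\rho_0=k-1$. Suppose that $(a_i,\sigma_i)$ has been chosen for all $i<j$ and that $\rho_j\ge1$.

For $t\in\mathbb Z+\frac12$, consider the staircase instance on $2^{j+1}$ points with parameters
$$(a_0,\sigma_0),\ \dots,\ (a_{j-1},\sigma_{j-1}),\ (t-\tfrac12,+1).$$
Its two $j$-blocks have level $j$ and offset $t$. We call them the *test pair* for $t$ and denote their linkage value by $F_j(t)$.

Let $t_j$ minimize $F_j$ over the half-integers with $|t|\le\rho_j+\frac12$, and put $h_j=F_j(t_j)$. We choose $(a_j,\sigma_j)$ so that
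$$a_j+\sigma_j/2=t_j\qquad\text{and}\qquad1\le|a_j|\le\rho_j. \tag{2}$$
This is always possible:

- if $|t_j|=\frac12$, take $a_j=2t_j$ and $\sigma_j=-a_j$;
- if $|t_j|\ge\frac32$, take $\sigma_j=\operatorname{sign}(t_j)$ and $a_j=t_j-\sigma_j/2$.

Set $\rho_{j+1}=\rho_j-|a_j|$. By (2), we reach $\rho_r=0$ for some $r\le k-1$, and we stop there. Then
$$\rho_j=\sum_{i=j}^{r-1}|a_i|\qquad(0\le j\le r). \tag{3}$$
Our instance is the staircase instance with these $r$ parameter pairs and $n=(m+1)2^r$ points.

**The optimum.** By (3), the largest and the smallest color differ by $\sum_i|a_i|=k-1$. So there are at most $k$ color classes, each of diameter at most $1+\varepsilon$. Splitting classes if necessary, we get $\mathrm{OPT}_{DM}(k)\le1+\varepsilon$. All distances are at least 1 and $n>k$, so $\mathrm{OPT}_{DM}(k)\ge1$.

**The execution.** We prove by induction on $j\le r$ that the active clusters become exactly the $j$-blocks, in some execution for (a) and in every execution for (b). For (b) we also prove that, when $j\ge1$, every two $j$-blocks have value greater than $h_{j-1}$. The case $j=0$ is the initial state.

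Assume the claim for some $j<r$. The sibling pairs form a perfect matching of the $j$-blocks. By (2), siblings have level $j$ and offset $t_j$. By Lemma 3.1 they are congruent to the test pair for $t_j$, so their value is $h_j$.

Consider two $j$-blocks that are not siblings, with first points $b<b'$, level $\ell>j$ and offset $t$. By (3), $|\mathrm{col}(b')-\mathrm{col}(b)|\le\rho_j$. Hence $|t|\le\rho_j+\frac12$, and the choice of $t_j$ gives
$$F_j(t)\ge h_j. \tag{4}$$

*Part (a).* Since $\varepsilon=0$, the two blocks are congruent to the test pair for $t$. Their value is $F_j(t)\ge h_j$. By Lemma 2.4(a), the execution can merge all sibling pairs.

*Part (b).* By Lemma 3.1, the two blocks are congruent to the pair obtained from the test pair for $t$ by adding $\varepsilon_\ell-\varepsilon_j>0$ to all distances between its clusters.

We check that strictness applies to this test pair. If $j=0$, its clusters have height $-\infty$. If $j\ge1$, they have height $h_{j-1}$. The induction hypothesis, applied to siblings, gives $h_j>h_{j-1}$, and so $F_j(t)>h_{j-1}$ by (4).

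Therefore the value of the two blocks is strictly greater than $F_j(t)\ge h_j$. By Lemma 2.4(b), every execution merges all sibling pairs, and afterwards all values exceed $h_j$. This completes the induction.

**The next merge.** Once the $m+1$ $r$-blocks are the active clusters, the next merge produces the $m$-clustering. It joins two $r$-blocks, with first points $b<b'$. Their offset is $\frac12$, because $(a_i,\sigma_i)=(0,+1)$ for $i\ge r$. Let $v,w<2^r$ have the smallest and the largest color, respectively. By Lemma 3.1,
$$\mathrm{dist}(b+v,b'+w)\ge\big|(k-1)+\tfrac12\big|+\tfrac12=k.\qquad∎$$

### B.3 Proof of Corollary 3.3

Every ratio is at least 1, so we may assume $\kappa\ge2$. Let $Y$ be the instance of Theorem 3.2(a) with both $k$ and $m$ replaced by $\kappa$, and let $E$ be the execution given there. We have
$$|Y|\le(\kappa+1)2^{\kappa-1}\le4^\kappa\le n-k .$$

Append $n-|Y|\ge k$ new points, divided into $k-\kappa\ge1$ nonempty groups. Call $Y$ and these groups the *parts*. Two points of the same group are at distance 1. Two points of different parts are at distance $\mathrm{diam}(Y)\ge\kappa$. This is a metric, and $\mathrm{OPT}_{DM}(k)\le1$.

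As long as no two parts have been joined, we can make the merges inside $Y$ follow $E$. Indeed, by locality, whenever some pair of minimum value lies inside $Y$, the next pair of $E$ also has minimum value. There are two cases.

Case 1) One of the first $n-k$ merges joins different parts. The resulting cluster has diameter at least $\kappa$.

Case 2) None does. Then each of the $k-\kappa$ groups contains a cluster of the $k$-clustering, so $Y$ is divided into at most $\kappa$ clusters. By the choice of $E$, one of them has diameter at least $\kappa$.

This proves the lower bound. Since $\max\{1,\kappa\}=\Omega(\min\{k,1+\log(n-k)\})$, Theorem 2.3 and Proposition 2.2 give the matching upper bound.

For the last assertion, take $Y$ from Theorem 3.2(b), so that $\mathrm{OPT}_{DM}(k)\le1+\varepsilon$. In any execution, the merges inside $Y$ that precede the first joining of parts form an initial segment of an execution on $Y$. Hence the same two cases apply to every execution. ∎

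## C Proof of Theorem 3.4

Let $D=\lfloor\log k\rfloor$, and let $e_0,e_1,\dots$ and $f_0,\dots,f_k$ be mutually orthogonal unit vectors. Given positive integers $t_0,t_1,\dots$, write $x(v)=\sum_iv_i\sqrt{t_i}\,e_i$, where the $v_i$ are the bits of $v$. Blocks and siblings are defined as in Section 3.1.

**Choosing the parameters.** Set $\rho_0=D$. Suppose that $t_0,\dots,t_{j-1}$ have been chosen and that $\rho_j\ge1$. For a positive integer $t$, let $F_j(t)$ be the value of the two $j$-blocks in the instance $x(0),\dots,x(2^{j+1}-1)$ obtained by using $t$ as $t_j$. Let $\tau_j$ minimize $F_j$ over $\{1,\dots,\rho_j+1\}$, and set
$$t_j=\min\{\tau_j,\rho_j\},\qquad\rho_{j+1}=\rho_j-t_j .$$
We reach $\rho_r=0$ for some $1\le r\le D$. Then $\rho_j=\sum_{i=j}^{r-1}t_i$. Moreover, $t_j=\tau_j$ for $j<r-1$, and $\tau_{r-1}\in\{t_{r-1},t_{r-1}+1\}$.

**The instance.** For $0\le u\le k$ and $0\le v<2^r$, place point number $u2^r+v$ at $x(v)+f_u/\sqrt2$. There are $(k+1)2^r\le k(k+1)$ points, in dimension $r+k+1$. The points with a common $v$ have pairwise distance 1, and there are $2^r\le k$ such classes. All distances are at least 1, so $\mathrm{OPT}_{DM}(k)=1$.

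**The execution.** Let $j<r$. Two $j$-blocks with first points $b<b'$ are translates of the first $j$-block, and
$$\mathrm{dist}(b+v,b'+w)^2=\mathrm{dist}(v,w)^2+t\qquad(0\le v,w<2^j),$$
where $t=\mathrm{dist}(b,b')^2\in\{1,\dots,\rho_j+1\}$. By locality, their value is $F_j(t)\ge F_j(\tau_j)$. Siblings have $t=t_j$. Applying Lemma 2.4(a) for $j=0,\dots,r-2$, we obtain an execution in which the $(r-1)$-blocks are the active clusters. There are $2(k+1)$ of them.

Among these blocks, siblings have $t=t_{r-1}$. Blocks that differ both in $u$ and in bit $r-1$ have $t=t_{r-1}+1$. So some pair has $t=\tau_{r-1}$, and the execution may merge it next. Its union has squared diameter
$$t_0+\dots+t_{r-2}+\tau_{r-1}\ge D$$
and is contained in a cluster of the $k$-clustering. ∎

## D Proof of Theorem 3.5

**The instance.** Let $\mathbb F$ be the field with $2^s$ elements. For $\alpha\in\mathbb F$, put
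$$g_\alpha=(\alpha,\alpha^2,\dots,\alpha^{3s})\in\mathbb F^{3s}.$$
The nonzero $g_\alpha$ are the columns of a parity-check matrix of a BCH code [16]. Any $t\le3s$ of them are linearly independent, since their first $t$ coordinates form a Vandermonde matrix with columns scaled by nonzero elements.

Let $\mathcal X$ be their span over $\mathbb F_2$. Its dimension is at most $3s^2$ and at least $\min\{2^s-1,3s\}\ge s+1$. For $x\in\mathcal X$, let $\|x\|$ be the least size of a set $S\subseteq\mathbb F\setminus\{0\}$ with $x=\sum_{\alpha\in S}g_\alpha$. Then $\mathrm{dist}(x,y)=\|x+y\|$ is a metric, and translations are isometries. We identify $\mathbb F^{3s}$ with $\mathbb F_2^{3s^2}$ by fixing a basis, and we list the points lexicographically.

**The optimum.** Let $N$ be the set of points whose first $\mathbb F$-coordinate is zero. Every $x\in\mathcal X$ has a unique expression $y+g_\alpha$ with $y\in N$, in which $\alpha$ is the first coordinate of $x$. So the sets $\{y+g_\alpha:\alpha\in\mathbb F\}$, for $y\in N$, partition $\mathcal X$ into $k=n/2^s$ clusters of diameter at most 2.

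**Proposition D.1.** *Every $s$-dimensional $\mathbb F_2$-subspace $H$ of $\mathcal X$ has diameter at least $s$.*

*Proof.* Suppose not. For each $x\in H$, choose a set $S(x)\subseteq\mathbb F\setminus\{0\}$ of size less than $s$ with $x=\sum_{\alpha\in S(x)}g_\alpha$. For $x,y\in H$, the symmetric difference of $S(x)$, $S(y)$ and $S(x+y)$ has fewer than $3s$ elements, and the corresponding vectors sum to zero. By linear independence, it is empty.

The map from $x$ to the indicator vector of $S(x)$ is therefore linear, and it is injective. Its image has a basis of $s$ vectors in reduced row echelon form. Their sum has a 1 in each of the $s$ pivot positions, which contradicts $|S(x)|<s$. ∎

**Proposition D.2.** *For any two cosets of an $\mathbb F_2$-subspace $U\subseteq\mathcal X$, some translation maps the first onto the second and preserves the input order on it.*

*Proof.* Take a basis of $U$ in reduced row echelon form, with set of pivot positions $P$. The first nonzero bit of any nonzero vector of $U$ lies in $P$. So two distinct points of a coset first differ at a position in $P$.

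Take any vector that translates the first coset onto the second. Adding basis vectors of $U$, we can make it zero on $P$. Translation by the resulting vector changes neither the first position where two points differ nor their bits in $P$. Hence it preserves the order on the coset. ∎

**The execution.** We construct subspaces $\{0\}=H_0\subset H_1\subset\dots\subset H_s$, with $\dim H_j=j$, and an execution whose active clusters after round $j$ are the cosets of $H_j$. The nodes of their merge trees are the cosets of $H_0,\dots,H_j$ that they contain.

Suppose that this state has been reached for some $j<s$. Choose an active pair $A=x+H_j$, $B=y+H_j$ of minimum value, and let $H_{j+1}$ be spanned by $H_j$ and $x+y$. Each coset of $H_{j+1}$ consists of two active clusters, and this defines a perfect matching.

By Proposition D.2, each such coset is the image of $A\cup B$ under a translation that preserves the order on $A\cup B$. Translations map cosets of $H_i$ to cosets of $H_i$, so they preserve the merge trees. By invariance, all matched pairs have the minimum value. Lemma 2.4(a) lets the execution merge them all.

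After $s$ rounds, the active clusters are the $k$ cosets of $H_s$. By Proposition D.1, each has diameter at least $s$. Finally, $n\le2^{3s^2}$ gives $s/2\ge\sqrt{(\log n)/12}$. ∎

## E Proof of Proposition 3.6

The function $\mathrm{link}_0$ is local by its definition. If $c_A$ precedes $c_B$, both functions satisfy $\mathrm{link}(A\cup B,C)=\mathrm{link}(A,C)$, so they are reducible.

The correction term in $\mathrm{link}_1$ lies in $[-\frac12,0)$ and increases with $i(A,B)$. Thus $\mathrm{link}_1$ selects a pair that minimizes the integer $\mathrm{link}_0$ and, subject to this, contains the earliest possible representative. In particular, each of its executions is an execution of $\mathrm{link}_0$.

Fix such an execution, and let *phase $h$* consist of the merges with $\mathrm{link}_0$-value $h$. By reducibility, the phases occur in increasing order.

We claim that a representative $c$ that survives a merge in phase $h$ is not absorbed later in that phase. Otherwise, it is absorbed by a representative $c'$ that precedes it and satisfies $\lceil\log\mathrm{dist}(c,c')\rceil=h$. But $c'$ was already a representative at the time of the earlier merge. The pair represented by $c'$ and $c$ would then have been preferred to the pair that was merged, a contradiction.

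So the representative of any given point changes at most once in phase $h$, and it moves by at most $2^h$.

Before each of the first $n-k$ merges there are more than $k$ representatives, and two of them lie in the same cluster of an optimal $k$-clustering. These merges therefore belong to phases $h\le L=\lceil\log\mathrm{OPT}_{DM}(k)\rceil$. In the $k$-clustering, the distance from each point to its representative is at most
$$\sum_{h\le L}2^h=2^{L+1}<4\,\mathrm{OPT}_{DM}(k).$$
Hence every cluster has diameter less than $8\,\mathrm{OPT}_{DM}(k)$. ∎
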